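\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A short proof of the equivalence between minimal weak sufficient
statistics, minimal typical models and the Halting sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Bauwens' equivalence for probabilistic and function
models of a string of known length. The least complexity of a weak sufficient
statistic, the least complexity of a typical model and the $BB$-depth bound each
other within additive constants, up to a change of the significance constant in
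their definitions. A model of either sort that is minimal, also against models
with a suitably larger significance constant, has a shortest program that is
equivalent, within a constant number of bits, to the Halting sequence up to the
$BB$-depth. Two examples explain the restrictions: the equivalence can fail if
minimality is tested at the same significance only, and the relation with the
depth fails for finite sets.
\\[5pt]
{\sc Keywords:} Kolmogorov complexity -- weak sufficient statistic --
typical model -- $BB$-depth -- Halting problem
\end{abstract}

\section{Introduction}

Algorithmic statistics has two criteria for a model to explain a string $x$. The
model is sufficient if it yields a shortest two-part description of $x$, and it
is typical if, once the model is known, $x$ cannot be compressed below the code
length that the model assigns to it \cite{GTV}. Up to terms logarithmic in the
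length of $x$, both criteria lead to the same minimal complexity \cite{VV}, and
this complexity is the depth of $x$ on the Busy Beaver scale \cite{ABST}. These
results, and their link with the Halting problem, are surveyed in \cite{VS}.

Bauwens \cite{B} introduced weak sufficient statistics in order to replace the
logarithmic terms by constants. His main result
\cite[Sections 6 and 7, ending in Corollary 7.6]{B} is that a minimal weak
sufficient statistic, a minimal typical model and the Halting sequence up to the
$BB$-depth carry the same information. His is the only earlier proof with this
precision known to the present author. It passes through a second notion of
depth, defined by conditional $\Omega$-numbers, a lemma on recovering all nearly
shortest programs from a shortest one, and a time-bounded additivity theorem.

In this paper the result is proved without these tools, as
Theorem~\ref{thm:main}. Only three textbook facts are assumed. A weak sufficient
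statistic is obtained by cutting the unit interval into $2^k$ equal cells
(Proposition~\ref{prop:cells}). The depth is bounded by averaging the models that
are printed no later than a given typical model (Proposition~\ref{prop:depth}).
The same bound shows that a minimal model has a slow program, and any slow
program is equivalent to a segment of the Halting sequence
(Lemma~\ref{lem:slow}). The separate results of \cite{B} on ordinary sufficient
statistics are not treated.

The significance constants are implicit in \cite{B}, where constants produced by
an argument are identified with those in the definitions. Here they are written
out, and minimality is tested against models with a larger constant.
Proposition~\ref{prop:same} shows that the equivalence can fail if the constant
is not increased. The formal equivalence in \cite{B} is stated for probabilistic
models, and the accompanying text extends it to functions and finite sets.
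Functions are covered here. For finite sets the relation with the depth is false,
by Proposition~\ref{prop:sets}. Neither example is needed for the theorem.

Several ingredients are old. Programs are laid out as intervals in order of
halting in \cite[Proposition 3.3]{B} and in the construction of left-total
machines, see \cite{E}. Blocks of an enumeration serve as models in
\cite{GTV,VV,ABST}. Lemma~\ref{lem:mix} is a weighted form of the principle of
Vereshchagin and Vit\'anyi that a typical model which is far from sufficient is
one of many equally good models \cite{VV,VS}. Obtaining a time bound by waiting
for the coding theorem is standard, see \cite[Lemma 2.6]{BDM}. So is the rounding
in Lemma~\ref{lem:slow}, which also appears in \cite[Lemma 6.8]{B}.

\section{Definitions and notation}

Let $\omega$ be the set of natural numbers, $2^n$ the set of strings of length
$n$, and $l(p)$ the length of $p$. Finite objects are identified with numbers.
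The data is a string $x\in 2^n$. As in \cite{B}, \emph{all machines receive $n$
for free}. The signs $\leq^+$ and $=^+$ hide additive constants. These, and the
constants in $O(\cdot)$, depend only on the machines.

Fix an optimal plain machine $\Psi$ and an optimal prefix-free machine $\Phi$,
with complexities $C$ and $K$. Let $K_t$ be $K$ restricted to computations of at
most $t$ steps. Running times are positive and at least the length of the
program. The following facts can be found in \cite{LV}.
\begin{itemize}
\item \emph{Coding theorem.} One has $\sum_y 2^{-K(y|z)}\leq 1$. If $\mu\geq0$ is
a fixed function that is enumerable from below, and $\sum_y\mu(y|z)\leq 1$ for
all $z$, then $K(y|z)\leq^+-\log\mu(y|z)$.
\item \emph{Additivity.} $K(u,v|z)=^+K(u|z)+K(v|u,K(u|z),z)$.
\item \emph{Levin's formula.} $K(u|C(u))=^+C(u)$.
\end{itemize}
Let $L(i)=2\lceil\log(|i|+1)\rceil$. An integer $i$ has a self-delimiting code of
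length $L(i)+O(1)$, so
\begin{equation}\label{eq:shift}
 K(y|j)\leq^+K(y|k)+L(j-k).
\end{equation}

Let $BB(k)$ be the largest number $t$ with $C(t)\leq k$, and $0$ if there is
none.\footnote{In \cite{B} the maximum is over programs of length exactly $k$.
For a universal machine the same proofs apply, since they use only
\eqref{eq:BB} and the fact that $C(t)\leq k-O(1)$ implies $t\leq BB(k)$. In
Lemma~\ref{lem:slow}, any computed upper bound for $BB$ suffices.}
Padding a program $p$ for it to the $(k+1)$-bit string $0\dots01p$ shows that for
$k\geq0$
\begin{equation}\label{eq:BB}
 C(BB(k),k)\leq^+k.
\end{equation}
The segment $H_m$ of the \emph{Halting sequence} has one bit for each program of
length less than $m$, telling whether $\Psi$ halts on it.

A \emph{probabilistic model} $Z$ is a table of rationals $Z(y)\geq0$, $y\in2^n$,
with sum at most $1$. A \emph{function model} $Z$ is the table of a function $F$
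from a finite prefix-free set to $2^n$. In that case let
$Z(y)=\max\{2^{-l(d)}:F(d)=y\}$, or $0$ if there is no such $d$. Again
$\sum_yZ(y)\leq1$. One of the two kinds is fixed from now on. For each model a
shortest $\Psi$-program $Z^*$ is chosen.

\begin{definition}
Let $c\in\omega$, called the \emph{significance}.
\begin{itemize}
\item $Z$ is a \emph{weak sufficient statistic} ($c$-WSS) of $x$ iff
$$C(Z)-\log Z(x)\leq K(x|C(Z))+c.$$
\item $Z$ is a \emph{typical model} ($c$-TM) of $x$ iff
$$-\log Z(x)\leq K(x|Z^*)+c.$$
\item The \emph{$BB$-depth} of $x$ is $k_c=\min\{k:\delta(k)\leq c\}$, where
$$\delta(k)=K_{BB(k)}(x|k)-K(x|k).$$
\end{itemize}
Let $w_c$ and $\tau_c$ be the least value of $C(Z)$ for a $c$-WSS and for a
$c$-TM of $x$, with $\min\emptyset=\infty$. A \emph{$(c,c',e)$-minimal WSS} is a
$c$-WSS with $C(Z)\leq w_{c'}+e$. A \emph{$(c,c',e)$-minimal TM} is a $c$-TM with
$C(Z)\leq\tau_{c'}+e$.\footnote{Definition 7.1 of \cite{B} writes $K(Z)$ for the
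quantity to be minimized, but the results that follow it minimize $C(Z)$.}
\end{definition}

The reverse inequalities, with $c=0$, always hold within a constant, so these are
the equalities of \cite{B} with the constant named. The quantities
$k_c,w_c,\tau_c$ are non-increasing in $c$.

\begin{theorem}\label{thm:main}
There are constants $a$ and $A$ such that for probabilistic and for function
models, for all $x$, and for all $c,c',e\in\omega$:
\begin{enumerate}[(i)]
\item $\tau_{c+a}\leq w_c$, \quad $w_{c+a}\leq k_c+a$, \quad and \quad
$k_{2c+a}\leq\tau_c+a$.
\item Let $c'\geq2c+A\log(e+2)$ and $m=k_{2c+3a}$. If $Z$ is a $(c,c',e)$-minimal
WSS or a $(c,c',e)$-minimal TM of $x$, then $|C(Z)-m|\leq e+a$ and
$$K(Z^*|H_m)+K(H_m|Z^*)\leq O(e+1).$$
\end{enumerate}
\end{theorem}

The segment $H_m$ does not depend on $Z$. For constant $e$, all the minimal
models in (ii) are therefore equivalent to it, and to each other, within $O(1)$
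bits.

\section{Weak sufficient statistics}

\begin{proposition}\label{prop:easy}
Every $c$-WSS of $x$ is a $(c+O(1))$-TM of $x$.
\end{proposition}

\begin{proof}
Given $k=C(Z)$, the $k$ bits of $Z^*$ need no delimiter. Hence
$k-\log Z(x)-c\leq K(x|k)\leq^+k+K(x|Z^*)$.
\end{proof}

\begin{proposition}\label{prop:cells}
If $\delta(k)\leq c$, then $x$ has a $(c+O(1))$-WSS $Z$ with $C(Z)\leq^+k$.
\end{proposition}

\begin{proof}
List the programs $q$ with $\Phi(q|k)\in2^n$ in order of halting. Give them
adjacent intervals of length $2^{-l(q)}$ in $[0,1]$, starting at $0$, and stop at
time $BB(k)$. Cut $[0,1]$ into $2^k$ equal cells. A cell defines a semimeasure
$P$, where $P(y)$ is the fraction of the cell covered by programs for $y$. The
model $Z$ of the cell is $P$, or for function models the decoder of a prefix code
with lengths $\lceil-\log P(y)\rceil$.

A completely covered cell is computed from its $k$-bit index: read off $k$, and
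lay out intervals until the cell is covered. At most one cell is partly covered,
and it is computed from $BB(k)$ and $k$. By \eqref{eq:BB}, in both cases $h=C(Z)$
satisfies $h\leq^+k$.

By assumption, one of the intervals belongs to a program $q$ for $x$ with
$l(q)\leq K(x|k)+c$. If $l(q)\geq k$, at least half of this interval lies in a
single cell, for which $-\log Z(x)\leq^+l(q)-k$. By \eqref{eq:shift} and
$h\leq^+k$,
$$
 h-\log Z(x)\leq^+K(x|h)+c+L(k-h)-(k-h)\leq^+K(x|h)+c.
$$
If $l(q)<k$, the interval contains a whole cell. Its model has $Z(x)=1$ and is
computable from $x$. By Levin's formula,
$h-\log Z(x)=h=^+K(Z|h)\leq^+K(x|h)$.
\end{proof}

\section{Typical models and $BB$-depth}

The running time of a typical model bounds the depth.

\begin{proposition}\label{prop:depth}
There is a constant $b$ such that if $Z$ is a $c$-TM of $x$ and $Z^*$ halts
within $BB(j-b)$ steps, then
$$\delta(j)\leq^+2c+2L(j-C(Z)).$$
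\end{proposition}

The proof needs one lemma. If a $\Psi$-program $q$ prints a model, denote this
model by $Z_q$ and the running time by $t(q)$. Let
$$
 Q_t(y|k)=2^{-k}\sum_{q\in2^k,\ t(q)\leq t}Z_q(y),
$$
where only programs that print a model are counted.

\begin{lemma}\label{lem:mix}
If $Z$ is a $c$-TM of $x$, $p=Z^*$ and $k=l(p)$, then
$$-\log Q_{t(p)}(x|k)\leq^+K(x|k)+2c.$$
\end{lemma}

\begin{proof}
For $d\in\omega$, $y\in2^n$ and $q\in2^k$ printing a model, call $(q,y)$
\emph{$d$-early} if
$$Q_{t(q)}(y|k)\leq2^{-K(y|k)-d}.$$
This property is enumerable. Let $\mu(q,y|k,d)=2^{d-k}Z_q(y)$ on $d$-early pairs,
and $0$ elsewhere. For a fixed $y$, let $q'$ be a slowest program such that
$(q',y)$ is $d$-early, if there is one. Then
$$
 \sum_q\mu(q,y|k,d)\leq2^dQ_{t(q')}(y|k)\leq2^{-K(y|k)}.
$$
So $\sum_{q,y}\mu(q,y|k,d)\leq1$, and the coding theorem applies. If $(p,x)$ is
$d$-early, it gives
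$$K(p,x|k)\leq^+k-\log Z(x)-d+L(d).$$
On the other hand, $k=^+K(Z|k)\leq^+K(p|k)\leq^+k$ by Levin's formula. Since $p$
determines $k$, additivity and typicality give
$$K(p,x|k)=^+k+K(x|p)\geq k-\log Z(x)-c.$$
Hence $d-L(d)\leq^+c$, which implies $d\leq^+2c$. Therefore $(p,x)$ is not
$d$-early for some $d=^+2c$, and this is the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:depth}]
The coding theorem for $\lim_tQ_t$, together with \eqref{eq:shift}, gives a
constant $b_0$ such that for all $y,j,k,t$
$$K(y|j)\leq-\log Q_t(y|k)+L(j-k)+b_0.$$
Given $t$ and $j$, one can therefore wait for the first $T$ at which this holds
with $K_T$ in place of $K$, for all $y\in2^n$ and all $k\leq t$. Take
$t=BB(j-b)$. By \eqref{eq:BB}, $C(T)\leq^+j-b+L(b)$, so $T\leq BB(j)$ if the
constant $b$ is large enough. For $k=C(Z)$ one has $k\leq t(Z^*)\leq t$. By
Lemma~\ref{lem:mix} and \eqref{eq:shift},
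\[
 K_{BB(j)}(x|j)\leq^+K(x|k)+2c+L(j-k)\leq^+K(x|j)+2c+2L(j-k).\qedhere
\]
\end{proof}

\section{Minimal models and the Halting sequence}

The last step is a fact about arbitrary programs.

\begin{lemma}\label{lem:slow}
Let $p\in2^k$ halt on $\Psi$ after more than $BB(k-e)$ steps, and let
$m\in\omega$ satisfy $|m-k|<e$. Then $K(p|H_m)+K(H_m|p)\leq O(e)$.
\end{lemma}

\begin{proof}
List the $N$ halting programs of length less than $k+e$ in order of halting. It
is first shown that for some $s=O(e)$, fewer than $2^s$ of them halt after time
$BB(k-e)$. This is clear if $N<2^s$. Otherwise round $N$ down to a multiple $N'$
of $2^s$. Both $N'$ and $k$ are described by self-delimiting codes for $s$ and
$e$, followed by $N'/2^s$ written with exactly $k+e-s$ bits. So the running time
of the $N'$-th program has plain complexity at most
$$k+e-s+L(s)+L(e)+O(1).$$
For a suitable $s=O(e)$ this is below $k-e$. Then the first $N'$ programs halt by
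time $BB(k-e)$, as required.

Consequently, the whole list is computed from $k$ and any $t\geq BB(k-e)$ with
$O(e)$ bits of advice: it suffices to know $e$ and the number of programs that
halt after time $t$. With another $O(e)$ bits the list yields $H_m$, and also
$p$, which is among its last $2^s$ entries. Finally, each of $p$ and $H_m$
supplies such $k$ and $t$. For $p$, take its length and its running time. For
$H_m$, take $t=BB(m-1)$, and add $k-m$ to the advice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) The first two inequalities are Propositions \ref{prop:easy}
and~\ref{prop:cells}. For the third, the running time of $Z^*$ is computable from
$Z^*$, so it is at most $BB(C(Z)+O(1))$. Hence Proposition~\ref{prop:depth}
applies with some $j=^+C(Z)$. Let $a$ exceed all the constants involved.

(ii) Let $k=C(Z)$ and $D=c'-2a$. In both cases $Z$ is a $(c+a)$-TM, so
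$m\leq k+a$ by (i). Also by (i), both $\tau_{c'}$ and $w_{c'}$ are at most
$w_{D+a}\leq k_D+a$. Minimality therefore gives
\begin{equation}\label{eq:min}
 k_D\geq k-e-a.
\end{equation}
If $A\geq5a$, then $D\geq2c+3a$ and $m\geq k_D$. Thus $|k-m|\leq e+a$.

Let $j=k-e-a-1$. If $Z^*$ halted within $BB(j-b)$ steps, then for $A$ large
enough Proposition~\ref{prop:depth} would give
$$\delta(j)\leq2(c+a)+2L(e+a+1)+O(1)\leq D.$$
This means $k_D\leq j$, contrary to \eqref{eq:min}. So $Z^*$ runs longer, and
Lemma~\ref{lem:slow} applies with $e+a+b+1$ in place of $e$.
\end{proof}

When the depth is insensitive to its constant, the cell of
Proposition~\ref{prop:cells} is an explicit minimal model. It takes the place of
the statistic $P'_x$ of \cite{B}.

\begin{corollary}
If $k_c\leq k_{2c'+3a}+e<\infty$, then the model of Proposition~\ref{prop:cells}
for $k=k_c$ is $(c+2a,c',e+2a)$-minimal, both as a WSS and as a TM.
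\end{corollary}

\begin{proof}
It is a $(c+a)$-WSS and a $(c+2a)$-TM of complexity at most $k_c+a$. By (i), both
$w_{c'}$ and $\tau_{c'}$ are at least
$\tau_{c'+a}\geq k_{2c'+3a}-a\geq k_c-e-a$.
\end{proof}

\section{The equivalence can fail for sets and at a single significance}

This section only serves to justify the form of Theorem~\ref{thm:main}. The first
example uses the observation that the size of a typical set reveals the
complexity of the data \cite{GTV,Vovk}.

\begin{proposition}\label{prop:sets}
There is a constant $d$ such that for all $c$ and $e$, some $x$ has $k_d\leq d$,
but lies in no finite set $S$ with $C(S)\leq e$ and $\log|S|\leq K(x|S^*)+c$.
\end{proposition}

\begin{proof}
Let $P(0^i1v)=2^{-l(v)}/n$ for $i<n$ and $v\in2^{n-i-1}$. This is a probability
measure with $C(P)=O(1)$. The strings with $K(x)\geq-\log P(x)-1$ have measure at
least $1/2$, so they occur for at least $n/2$ values of $i$. For all of them $P$
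is an $O(1)$-TM, so by Theorem~\ref{thm:main}(i) they satisfy $k_d\leq d$ for a
constant $d$. On these strings $K(x)=^+n-i+\log n$ takes a number of values that
grows with $n$. But a set $S$ as in the statement forces
$|K(x)-\log|S||\leq O(c+e+1)$, and there are fewer than $2^{e+1}$ sets of
complexity at most $e$. For large $n$ some value is missed.
\end{proof}

The second example shows that $c'=c$ cannot be allowed in
Theorem~\ref{thm:main}(ii). It uses the method of replacing candidates, by which
instability of sophistication is proved in \cite{ABST}, following \cite{VV}.

\begin{proposition}\label{prop:same}
For some optimal prefix-free machine the following holds. For every large $c$
there are $e$ and infinitely many $x$ that have two $(c,c,e)$-minimal
probabilistic TM's $Z_1,Z_2$ with $K(Z_2^*|Z_1^*)\geq^+l(x)/10$.
\end{proposition}

\begin{proof}
Start with any $\Phi$. Let $\ell=\lfloor n/10\rfloor$, and let $r$ be the
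exponent of $2$ in $n$. Both are known to all machines. Consider a large $r$, and
$n$ large compared to $r$. Call $y\in2^n$ \emph{compressible} if $K(y)<n-r$.

Enumerate the compressible strings and the programs shorter than $\ell$ that
print a model. Maintain a set $U\subset2^n$ of size $2^{n-r-\ell}$. It is chosen
to contain no string known to be compressible, and to satisfy
$Z(U)\leq2\varepsilon$ for all models $Z$ found so far, where
$\varepsilon=2^{1-r-\ell}$. It is replaced whenever a further program is found,
or all its elements have turned out to be compressible.

Such a set always exists. Discard the strings known to be compressible, and those
whose total weight in the known models exceeds $2^{\ell+2-n}$. At least $2^{n-1}$
strings remain. For a random subset $U$ of these of the required size, $Z(U)$ has
mean at most $\varepsilon$ and variance at most $2^{\ell+2-n}\varepsilon$. By
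Chebyshev's inequality, each of the fewer than $2^\ell$ conditions fails with
probability at most $2^{2\ell+r+1-n}<2^{-\ell}$.

Each of the two reasons for a replacement occurs fewer than $2^\ell$ times. The
last set contains some $x$ with $K(x)\geq n-r$. If $C(Z)<\ell$, the union of the
sets chosen after $Z^*$ is found contains $x$, is enumerable from $Z^*$, and has
$Z$-weight at most $2^{\ell+1}\cdot2\varepsilon=2^{3-r}$. By the coding theorem,
for a constant $g$ independent of $r$ and $n$,
\begin{equation}\label{eq:bad}
 -\log Z(x)-K(x|Z^*)\geq r-g\qquad\text{whenever }C(Z)<\ell.
\end{equation}

Let $m=\ell+3r$. Let $Z_1$ and $Z_2$ be uniform on the strings that share the
first, respectively the last, $m$ bits with $x$. Write $C(Z_i)=m-u_i$, so that
$u_i\geq^+0$ and $K(Z_i^*)\leq^+m-u_i+L(u_i)\leq^+m-u_i/2$. Then
$$n-r\leq K(x)\leq^+m-u_i/2+K(x|Z_i^*)\leq^+n-u_i/2.$$
It follows that $u_i\leq^+2r$, so $C(Z_i)\geq\ell$ for large $r$. After enlarging
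$g$, it also follows that
\begin{equation}\label{eq:good}
 -\log Z_i(x)-K(x|Z_i^*)\leq r+g.
\end{equation}
Since $Z_1^*$, $Z_2^*$ and $n-2m$ further bits determine $x$, one has
$K(Z_2^*|Z_1^*)\geq^+m-r\geq\ell$.

Now modify $\Phi$. The new machine treats $0^{2g+2}q$ as $q$, and if the
condition is a string shorter than $\ell$, it also treats $1q$ as $q$. It is
prefix-free and optimal. The change adds $1$ to the complexity in \eqref{eq:bad}
and $2g+2$ to the one in \eqref{eq:good}. For $c=r-g-2$, no model of complexity
below $\ell$ is then a $c$-TM, while $Z_1$ and $Z_2$ are. Both are therefore
$(c,c,e)$-minimal with $e=3r+O(1)$.
\end{proof}

\end{document}
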